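# The exact range of bias in thresholded regression for single-cell CRISPR screens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-cell CRISPR screens are commonly analyzed by thresholding guide RNA counts and regressing gene expression on the resulting labels. Barry, Roeder, and Katsevich proved that this method underestimates the perturbation effect in a Gaussian model with no covariates and perturbation probability 1/2. We determine the exact set of large-sample limits of the method in the full model, with covariates, offsets, any perturbation probability, and any smooth generalized linear model (GLM) with concave log likelihood. Least squares is the only such GLM that always attenuates. Poisson and negative binomial regression can overestimate the effect, and we find the best possible bounds. Logistic and probit regression can converge to any real number. We also give conditions that restore attenuation. In particular, Poisson regression attenuates every knockdown if at most half of the cells are labeled as perturbed at each covariate value.

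**Keywords:** attenuation bias, CRISPR, GLM, misclassification, single-cell

## 1. Introduction

A single-cell CRISPR screen measures how genetic perturbations change gene expression. The experiment does not reveal which cells were perturbed. Analysts therefore often label a cell as perturbed when its guide RNA (gRNA) count reaches a threshold, and then fit a GLM as though the labels were correct.

Barry, Roeder, and Katsevich (2024), henceforth BRK, formalized this setting as the GLM-based errors-in-variables (GLM-EIV) model. Their main theoretical result (their Proposition 2) is that thresholding attenuates the effect, whatever the threshold and the regression coefficients. It assumes Gaussian data, no covariates, and equal proportions of perturbed and unperturbed cells. In practice the data are counts, perturbations are rare, and technical factors affect both gene expression and the error rates of the labels.

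This paper contributes two things. First, we replace the attenuation theorem by an exact description of the possible limits in the full model. It contains BRK's theorem and identifies the GLMs to which that theorem extends. For Poisson and negative binomial regression, the sharp bound is obtained by solving a scalar equation. Second, we prove strict attenuation for these two regressions, with arbitrary bounded covariates, under explicit conditions on the labels.

## 2. Assay background

Three features of the assay matter here. Perturbations enter cells at random, so perturbation status is modeled as independent of the technical factors. Each perturbation is rare, reaching about 0.1–2% of cells in the screens that BRK studied. Finally, gRNA counts depend on sequencing depth and batch. The imputed label is therefore correlated with the covariates even though the true status is not.

## 3. Analysis challenges and statistical model

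Cells are i.i.d., and we omit the cell index. Let $m$ be the gene expression and $g$ the gRNA measurement. The bounded random vector $w=(z,o^m,o^g)$ contains the covariates and the two offsets. The latent indicator $p\sim\mathrm{Bern}(\pi)$, $0<\pi<1$, is independent of $w$. We assume that
$$
\mathbb E[m\mid p,g,w]=\mu(\eta+\beta p),\qquad \eta=\beta_0^m+\gamma_m^Tz+o^m, \tag{1}
$$
where $\mu$ is the inverse link and $\beta\ne0$ is the target ($\beta_1^m$ in BRK). Beyond (1), we require only that $m$ be integrable and lie in the closure of $\mu(\mathbb R)$.

**The fitted GLM.** The analyst uses the log likelihood $\ell(m,l)=mh(l)-\psi(h(l))$, where $l$ is the linear predictor and $\mu=\psi'\circ h$. Its derivative in $l$ is
$$S(m,l)=k(l)\{m-\mu(l)\},\qquad k=h'.$$
We call the GLM *regular* if $\mu,h\in C^2(\mathbb R)$ have positive derivatives and $\partial_lS(a,l)<0$ for all $a\in\mu(\mathbb R)$ and $l\in\mathbb R$. All GLMs below are regular. Examples are least squares and Poisson, logistic, and probit regression. Another is log-link negative binomial (NB) regression with fixed size $s$, for which $k(l)=s/(s+e^l)$.

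**The labels.** A label $\hat p\in\{0,1\}$ is any fixed measurable function of $(g,w)$. Write
$$
\zeta=\mathbb P(\hat p=1\mid p=0,w),\qquad \omega=\mathbb P(\hat p=1\mid p=1,w),\qquad q=(1-\pi)\zeta+\pi\omega .
$$
These are functions of $w$. The estimator $\hat\beta$ is the coefficient of $\hat p$ in the GLM with regressors $(1,\hat p,z)$ and offset $o^m$.

A *design* specifies the law of $w$, the coefficients $\beta_0^m$ and $\gamma_m$, the law of $g$ given $(p,w)$, and the label. We require the regressors to be linearly independent. A design is *noisy* if $(\zeta,\omega)\in(0,1)^2$ with positive probability, and *informative* if $\omega>\zeta$ almost surely.

Our upper bounds hold for all noisy designs. To show that they are sharp, we use only designs from the GLM-EIV model. Fix any integer threshold $c\ge1$. In a *count design*, $z$ is scalar, $w$ has finite support, $\hat p=\mathbb I(g\ge c)$, and
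$$
g\mid(p,w)\sim\mathrm{Pois}\{\exp(\beta_0^g+\beta_1^gp+\gamma_gz+o^g)\},\qquad\beta_1^g>0 .
$$
Count designs are noisy and informative. The proofs are unchanged if $g$ is NB with a fixed size.

## 4. Analysis of the thresholding method

Informally, the behavior of $\hat\beta$ depends on what happens to (1) when $p$ is averaged out. If only the intercept changes, the sign of the effect is preserved and its size obeys a sharp bound. Otherwise every limit is possible. We now state the results formally. The proofs are in Appendix A.

### 4.1 The set of possible limits

The first statement is standard and fixes notation.

**Proposition 1.** *In every design, the expected log likelihood has a unique maximizer, and $\hat\beta$ converges almost surely to its $\hat p$-coordinate $\beta^*$.*

Let $\mathcal R(\pi,\beta)$ be the set of values of $\beta^*$ over all count designs. Define $\delta(\eta)$, which lies strictly between $0$ and $\beta$, by
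$$
\mu(\eta+\delta(\eta))=(1-\pi)\mu(\eta)+\pi\mu(\eta+\beta). \tag{2}
$$
We call the link *collapsible at $(\pi,\beta)$* if $\delta$ is constant on $\mathbb R$. In that case put $\bar\eta=\eta+\delta$ and
$$
F_\eta(x,y)=(1-\pi)\,x\,S(\mu(\eta),\bar\eta+x)+\pi\,y\,S(\mu(\eta+\beta),\bar\eta+y),
$$
$$
K=\sup\{|y-x|:\ F_\eta(x,y)>0\text{ for some }\eta\in\mathbb R\}.
$$
The following is our main result.

**Proposition 2.** *Fix a regular GLM, $\pi\in(0,1)$, and $\beta\neq0$.*

*(a) Suppose the link is collapsible at $(\pi,\beta)$. Then $|\beta^*|<K$ in every noisy design, and $\beta^*/\beta>0$ in every informative design. Moreover,*
$$\mathcal R(\pi,\beta)=\{b:\ b\beta>0,\ |b|<K\}.$$

*(b) If the link is not collapsible at $(\pi,\beta)$, then $\mathcal R(\pi,\beta)=\mathbb R$.*

This yields a classification of GLMs.

**Proposition 3.** *Fix a regular GLM and $\pi\in(0,1)$.*

*(a) $\mathcal R(\pi,\beta)$ is bounded for every $\beta\ne0$ if and only if $\mu$ is affine or $\mu(l)=A+Be^{\kappa l}$.*

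*(b) $|\beta^*|<|\beta|$ holds for every $\beta\ne0$ and every count design if and only if the GLM is least squares. In that case it holds in every noisy design.*

*(c) If $\mu$ is bounded, as in logistic and probit regression, then $\mathcal R(\pi,\beta)=\mathbb R$ for every $\beta\ne0$.*

BRK's attenuation theorem is the case of the last sentence of (b) with $\pi=1/2$, Gaussian data, and no covariates.

### 4.2 Poisson and negative binomial regression

For the log link $\mu(l)=e^l$, define
$$
\Lambda(b)=\log(1-\pi+\pi e^b),\qquad \rho=\Lambda'(\beta),\qquad G(D)=\max_{\tau\in\mathbb R}\,(D-\tau)(1-e^{-\tau}).
$$
This link is collapsible with $\delta=\Lambda(\beta)$. The number $\rho$ is the share of expected expression that comes from perturbed cells.

**Proposition 4.** *(a) For Poisson regression, $K=K_P(\pi,\beta)$ is the absolute value of the unique nonzero root $b$ of*
$$
b\{\Lambda'(b)-\Lambda'(\beta)\}=G\big(b\Lambda'(b)-\Lambda(b)\big). \tag{3}
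$$
*It always exceeds $|\beta|$. For fixed $\beta$, as $\pi\to0$,*
$$
K_P(\pi,\beta)=|\beta|+\frac{(1-e^\beta+\beta e^\beta)^2}{4|\beta|e^\beta}\,\pi+O(\pi^2).
$$

*(b) For NB regression with any size $s\in(0,\infty)$,*
$$K=K_{NB}(\pi,\beta):=\max\{K_P(\pi,\beta),\,K_P(\rho,-\beta)\}.$$

*(c) For every regular log-link GLM,*
$$K\le K_{NB}(\pi,\beta)\le|\beta|+\tfrac14|\Lambda(\beta)|\,(e^{|\beta|}-1).$$
*For fixed $\pi$, both $K_P$ and $K_{NB}$ are of exact order $e^{|\beta|}$ as $\beta\to-\infty$.*

For rare perturbations with moderate effects, the possible overestimation is small. Take $\pi=0.02$ and $e^\beta=1/4$, the values in BRK's main simulation. By (c), no noisy design inflates the log fold change by as much as 1%.

For strong effects it can be large. When $\pi=1/2$ and $e^\beta=1/99$, some count designs give $|\beta^*|>2|\beta|$ (Section A.7).

### 4.3 Conditions that restore attenuation

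**Proposition 5.** *Fit Poisson regression in a noisy, informative design. Suppose that, almost surely, $q\le1/2$ if $\beta<0$, and $q\le4/(4+e^\beta)$ if $\beta>0$. Then $0<\beta^*/\beta<1$.*

Thus $q\le1/2$ suffices for every fold change up to four. The rate $q=\mathbb P(\hat p=1\mid w)$ involves only observed variables. Because only the mean model (1) is assumed, the proposition applies when Poisson regression is fitted to NB data. The NB fit has no such guarantee.

**Proposition 6.** *For NB regression, every $\pi$, every $\beta\ne0$, and every $\varepsilon>0$, some count design has $\zeta<\varepsilon$ almost surely and $|\beta^*|>|\beta|$.*

However, an average false positive rate of order $\pi^2$ is enough to force attenuation, provided $\zeta$ stays away from one. Let $I(l)=k(l)\mu'(l)$ be the Fisher weight, and let $\bar\pi=\max(\pi,\rho)$.

**Proposition 7.** *Fit any regular log-link GLM in an informative design. Then $0<\beta^*/\beta<1$ whenever*
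$$
\frac{\mathbb E[I(\bar\eta)\,\zeta(1-\zeta)]}{\mathbb E[I(\bar\eta)]}>\frac{(1+|\beta|)\,e^{3\bar\pi|\beta|}\,(\rho-\pi)^2}{4(1-\bar\pi)^2}.
$$

For $\pi=0.02$ and $e^\beta=1/4$, the right side is below $1.6\times10^{-4}$.

## 5. Discussion

Attenuation by thresholding is universal for least squares, holds up to a sharp correction for the log link, and can fail without limit for binary responses. Propositions 5 and 7 support the attenuation that BRK observed empirically, now within the count model used for their data.

Apart from BRK, the nearest results concern linear regression or contingency tables. Attenuation under nondifferential misclassification goes back to Bross (1954) for $2\times2$ tables and Aigner (1973) for least squares. Nguimkeu, Rosenman, and Tennekoon (2021) study linear regression when the errors are correlated with other regressors. Farahat (2026) applies Aigner's formula within covariate cells, and Kurbucz (2026) computes the limit of a partially linear regression on coarsened class probabilities. The sufficiency of least squares in Proposition 3(b) is a modest extension of this line of work. Our contribution is the nonlinear theory and the converse.

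Epidemiologists have warned that nondifferential error need not bias estimates toward the null (Jurek et al., 2005). We know of no earlier exact range for a nonlinear GLM with unrestricted covariates. The special role of linear and exponential means is familiar from work on omitted covariates (Gail, Wieand, and Piantadosi, 1984), and Proposition 3(a) finds the same two classes here. Our method pairs a pointwise inequality with a matching distribution on a few points, as in the theory of moment problems (Karlin and Studden, 1966).

The analysis has limitations. It treats the labeling rule and the NB size as fixed, and it uses the independence of $p$ and $w$. The designs that approach the bounds have error rates that vary sharply with $w$, so they describe the worst case. We do not study variance or threshold selection.

## Appendix A. Theoretical details

### A.1 Organization

Section A.2 records basic facts, and Section A.3 proves Proposition 1. Sections A.4 and A.5 prove Proposition 2. Sections A.6 and A.7 prove Proposition 4, which Section A.8 uses to prove Proposition 3. Sections A.9–A.11 prove Propositions 5–7.

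### A.2 Notation and basic facts

Suppose the link is collapsible. Since $S$ is affine in its first argument,
$$U_\eta(x):=F_\eta(x,x)=x\,S(\mu(\bar\eta),\bar\eta+x),$$
which is negative for $x\ne0$. For the same reason,
$$L_\eta:=\pi S(\mu(\eta+\beta),\bar\eta)=-(1-\pi)S(\mu(\eta),\bar\eta),$$
and $L_\eta$ has the sign of $\beta$. Because $S$ strictly decreases in its second argument, for $(x,y)\ne(0,0)$ and $0<\tau<1$ we have
$$
F_\eta(x,y)<(y-x)L_\eta,\qquad F_\eta(\tau x,\tau y)>\tau F_\eta(x,y). \tag{4}
$$
Hence $F_\eta(x,y)>0$ forces $(y-x)\beta>0$. Also $F_\eta(-\delta,\beta-\delta)=0$, so (4) gives $K\ge|\beta|$.

For the log link, regularity says that $ak'(l)-(e^lk(l))'<0$ for all $a>0$. Letting $a\to\infty$ and $a\to0$ shows that $k$ is nonincreasing and $e^lk(l)$ is nondecreasing. Thus
$$
k(l+r)/k(l)\ \text{ lies between }1\text{ and }e^{-r}. \tag{5}
$$
For this link we also have $1-\rho=(1-\pi)e^{-\delta}$ and $\rho=\pi e^{\beta-\delta}$.

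Finally, let $\varphi(r)=r/(1-e^{-r})$, with $\varphi(0)=1$. Since $1/\varphi(r)=\int_0^1e^{-r\tau}d\tau$, the function $\varphi$ is strictly increasing and log-concave. The inequality $e^r\ge1+r$ gives $\varphi(r)\le1+r$ for $r\ge0$.

### A.3 Almost sure limit

Let $Q(\alpha)=\mathbb E\,\ell(m,\alpha^T(1,\hat p,z)+o^m)$. As $\ell$ is affine in $m$, we may replace $m$ by $\mu(\eta+\beta p)$. Regularity and linear independence make $Q$ differentiable and strictly concave.

Suppose $|\eta+\beta p|\le l_0$. For $l\ge l_0+1$,
$$S(\mu(\eta+\beta p),l)\le S(\mu(l_0),l_0+1)<0,$$
and a symmetric bound holds for $l\le-l_0-1$. Thus $\ell(\mu(\eta+\beta p),l)\le C_0-c_0|l|$ for constants $C_0$ and $c_0>0$. It follows that $Q(\alpha)\to-\infty$ as $\|\alpha\|\to\infty$, so $Q$ has a unique maximizer $\alpha^*$.

Finite concave functions that converge to $Q$ on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Comparing their values at $\alpha^*$ with those on a small sphere around it shows that their maximizers eventually exist and converge to $\alpha^*$. Apply this to the average sample log likelihoods, using the strong law on a countable dense set. This proves Proposition 1. $\square$

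We will use two consequences.

*Continuity.* By the same argument, $\beta^*$ is continuous along any family of designs for which $Q$ is pointwise continuous.

*Sign rule.* Let $\alpha_b$ maximize $Q$ with the coefficient of $\hat p$ fixed at $b$, and let $\sigma(b)=\mathbb E[\hat p\,S]$ at this fit. Then
$$
\operatorname{sign}(\beta^*-b)=\operatorname{sign}\sigma(b). \tag{6}
$$
Indeed, $\sigma(b)=0$ implies $\alpha_b=\alpha^*$. Otherwise concavity gives $0<Q(\alpha^*)-Q(\alpha_b)\le\sigma(b)(\beta^*-b)$.

### A.4 The upper bound and the sign

Suppose $\delta$ is constant. Every fitted linear predictor then has the form $\bar\eta+\nu$, where $\nu=x+b\hat p$ and $x$ is an affine function of $z$. Put $y=x+b$ and $J=\mathbb E[\nu S(m,\bar\eta+\nu)\mid w]$. Summing over the four values of $(p,\hat p)$ gives
$$
J=(1-\zeta)(1-\omega)U_\eta(x)+\zeta\omega\,U_\eta(y)+(1-\zeta)\omega\,F_\eta(x,y)+\zeta(1-\omega)F_\eta(y,x), \tag{7}
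$$
or equivalently
$$
J=(1-\omega)U_\eta(x)+(\omega-\zeta)F_\eta(x,y)+\zeta\,U_\eta(y). \tag{8}
$$
At $\alpha^*$ the score equations give $\mathbb EJ=0$, because $\nu$ is a linear combination of the regressors.

Suppose $|\beta^*|\ge K$. The set $\{F_\eta>0\}$ is open, so its points satisfy $|y-x|<K$. Hence all four terms of (7) are nonpositive. Since $\beta^*\ne0$, at least one of $U_\eta(x)$ and $U_\eta(y)$ is negative. A noisy design therefore has $\mathbb EJ<0$, a contradiction.

For $b=0$, the linear predictor $\bar\eta$ solves the score equations for $1$ and $z$, by (2). Thus
$$\sigma(0)=\mathbb E[(\omega-\zeta)L_\eta].$$
By (6), $\beta^*/\beta>0$ in an informative design, and $\beta^*=0$ if $\omega=\zeta$.

### A.5 Attaining the range

An *idealized design* has finitely many strata, that is, values of $w$. Each stratum is *off* ($\hat p=0$), *exact* ($\hat p=p$), or *on* ($\hat p=1$).

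Every idealized design is a limit of count designs. Take $\gamma_g=0$, $\beta_0^g=-3N$, and $\beta_1^g=2N$, and give the three types the offsets $o^g=0,2N,4N$. The log means of $g$ for $p=0,1$ are then $(-3N,-N)$, $(-N,N)$, and $(N,3N)$. As $N\to\infty$, the error rates converge to the idealized ones. By continuity, so does $\beta^*$.

**Lemma 1.** *Let the link be collapsible. Fix $b$ and finitely many triples $(\eta_j,x_j,M_j)$ with $M_j>0$. Put*
$$
\Sigma_0=(1-\pi)\sum_jM_jS(\mu(\eta_j),\bar\eta_j+x_j),\qquad
\Sigma_1=\pi\sum_jM_jS(\mu(\eta_j+\beta),\bar\eta_j+x_j+b).
$$
*Suppose that $\Sigma_0\ne0$ and $\Phi:=\sum_jM_jF_{\eta_j}(x_j,x_j+b)>0$. Then some idealized design has $\beta^*=b$. If $\Sigma_1=0$, it has no on stratum.*

**Proof.** Take $\beta_0^m=\gamma_m=0$, so that $\eta=o^m$. Start with exact strata having $\eta=\eta_j$, $z=x_j$, and mass $M_j$. Let $\lambda=\Phi/(\Sigma_0^2+\Sigma_1^2)>0$. Add the following strata, all with $\eta=\eta_1$:

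- an off stratum at $z=\lambda\Sigma_0$, with mass $-\Sigma_0/S(\mu(\bar\eta_1),\bar\eta_1+\lambda\Sigma_0)$;
- if $\Sigma_1\ne0$, an on stratum at $z=\lambda\Sigma_1-b$, with mass $-\Sigma_1/S(\mu(\bar\eta_1),\bar\eta_1+\lambda\Sigma_1)$;
- an off stratum at $z=0$, with mass $1$.

These masses are positive because $S(\mu(l),l+r)$ has the sign of $-r$. The regressors are linearly independent because $z$ is nonconstant and $\hat p$ varies within an exact stratum.

Consider the linear predictor $\bar\eta+\nu$ with $\nu=z+b\hat p$. The last stratum has expected score zero. By the choice of masses, the total score vanishes among cells with $\hat p=0$ and among cells with $\hat p=1$. The total of $\nu S$ is $\Phi-\lambda\Sigma_0^2-\lambda\Sigma_1^2=0$. Since $1,\hat p,\nu$ span the regressors, all score equations hold. Normalizing the masses completes the proof. $\square$

**Collapsible links.** Let $b_0\beta>0$ and $|b_0|<K$. Choose $\eta,x,y$ with $F_\eta(x,y)>0$ and $|y-x|>|b_0|$. By openness we may assume $x\ne-\delta$. Lemma 1, applied to one triple, gives an idealized design with limit $y-x$, which has the sign of $\beta$. Hence some count design has $\beta^*/b_0>1$.

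Now decrease $\beta_1^g$ to $0$. The limit $\beta^*$ changes continuously and ends at $0$, by Section A.4. It therefore equals $b_0$ at some $\beta_1^g>0$. This proves Proposition 2(a).

**Other links.** Choose $z_1,z_2$ with $\delta(z_1)\ne\delta(z_2)$, and take $\eta=z$ and $o^m=0$. Use off strata at $z_1$ and $z_2$ and an on stratum at $z_3$, with equal masses. The three coefficients fit the three stratum means exactly, so
$$
\beta^*=\delta(z_3)-\delta(z_1)-\frac{\delta(z_2)-\delta(z_1)}{z_2-z_1}\,(z_3-z_1).
$$
Since $\delta$ is bounded, this is unbounded above and below in $z_3$.

Given $b_0\in\mathbb R$, choose two values of $z_3$ whose limits lie strictly on opposite sides of $b_0$. For some large $N$, the same is true of the corresponding count designs. Continuity in $z_3$ gives a count design with $\beta^*=b_0$. This proves Proposition 2(b). $\square$

### A.6 An explicit bound for Poisson regression

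For the log link,
$$
e^{-\bar\eta}F_\eta(x,y)=k(\bar\eta+x)\,T_0(x)+k(\bar\eta+y)\,T_1(y), \tag{9}
$$
where
$$T_0(x)=x\{1-\rho-(1-\pi)e^x\},\qquad T_1(y)=y(\rho-\pi e^y).$$
Poisson regression has $k=1$. Its bound $K_P$ is therefore determined by $P_{\pi,\beta}(x,y)=T_0(x)+T_1(y)$.

**Lemma 2.** $\displaystyle K_P(\pi,\beta)\le|\beta|+\frac{|\delta|\,|\beta-\delta|}{4|\beta|}\,(e^{|\beta|}-1).$

**Proof.** We have $P_{\pi,\beta}(x,y)=P_{1-\pi,-\beta}(y,x)$, and this substitution exchanges $|\delta|$ and $|\beta-\delta|$. So assume $\beta>0$. Put $u=\delta$, $v=\beta-\delta$, and $X=-x$. From $\rho-\pi=(1-\pi)(1-e^{-u})=\pi(e^v-1)$ we get
$$
\frac{P_{\pi,\beta}(x,y)}{\rho-\pi}=\frac{X(u-X)}{u}\,\frac{\varphi(-u)}{\varphi(X-u)}+\frac{y(v-y)}{v}\,\frac{\varphi(v)}{\varphi(v-y)} .
$$
Suppose this is positive and $b=X+y=\beta+\Delta$ with $\Delta>0$. Put $\varepsilon=v-y$, so that $X-u=\varepsilon+\Delta$. Then
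$$
\frac{X(u-X)}u+C\,\frac{y(v-y)}v>0,\qquad C=\frac{\varphi(v)}{\varphi(-u)}\,\frac{\varphi(\varepsilon+\Delta)}{\varphi(\varepsilon)}>1. \tag{10}
$$
The left side of the first inequality is at most $-(\varepsilon+\Delta)+C\varepsilon$, so $\varepsilon>0$. Log-concavity of $\varphi$ now gives
$$
C\le\frac{\varphi(0)}{\varphi(-\beta)}\,\frac{\varphi(\Delta)}{\varphi(0)}\le\frac{e^\beta-1}{\beta}(1+\Delta)\le1+b\,\frac{e^\beta-1}{\beta}. \tag{11}
$$
The last inequality is equivalent to $(1-\beta)e^\beta\le1$.

Completing squares in (10) and applying Cauchy–Schwarz,
$$
\frac{u+Cv}{4}>\frac{(X-u/2)^2}{u}+\frac{C(y-v/2)^2}{v}\ge\frac{(b-\beta/2)^2}{u+v/C}.
$$
Hence $b\Delta<uv(C-1)^2/(4C)\le uv(C-1)/4$. By (11), $\Delta<uv(e^\beta-1)/(4\beta)$. $\square$

### A.7 Sharp bounds for the log link

**Part (a).** Put $D(b)=b\Lambda'(b)-\Lambda(b)$, which is positive for $b\ne0$ by strict convexity. The substitution $x=-\Lambda(b)-\tau$ gives
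$$P_{\pi,\beta}(x,x+b)=(D(b)-\tau)(1-e^{-\tau})-b\{\Lambda'(b)-\rho\}.$$
Its maximum over $x$ is the continuous function $H(b)=G(D(b))-b\{\Lambda'(b)-\rho\}$.

By (4), $H(b)<0$ when $b\beta<0$. Also by (4), if $b\ne0$ and $H(b)\ge0$, then $H(\tau b)>0$ for $0<\tau<1$. Since $K_P$ is finite by Lemma 2, the only nonzero root of $H$ is $\operatorname{sign}(\beta)K_P$. As $H(\beta)=G(D(\beta))>0$, we have $K_P>|\beta|$.

As $\pi\to0$, Lemma 2 shows that the root is $b=\beta+O(\pi)$. Consequently
$$
\Lambda'(b)-\Lambda'(\beta)=(b-\beta)\pi e^\beta\{1+O(\pi)\},\qquad D(b)=\pi(1-e^\beta+\beta e^\beta)+O(\pi^2).
$$
The maximum defining $G(D)$ is attained in $[0,D]$, so $G(D)=D^2/4+O(D^3)$. Substituting into (3) gives the expansion.

**Part (b).** By (9) and (5), $F_\eta(x,y)$ has the sign of $T_0+rT_1$, where $r=k(\bar\eta+y)/k(\bar\eta+x)$ lies between $1$ and $e^{x-y}$. If this affine function of $r$ is positive, it is positive at one of those endpoints. At $r=1$ it equals $P_{\pi,\beta}(x,y)$. At $r=e^{x-y}$ it equals $e^xP_{\rho,-\beta}(-x,-y)$, because replacing $(\pi,\beta)$ by $(\rho,-\beta)$ exchanges $\pi$ and $\rho$. Hence $K\le K_{NB}$ for every regular log-link GLM.

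For NB regression, $r=(s+e^{\bar\eta+x})/(s+e^{\bar\eta+y})$. This tends to $1$ as $\eta\to-\infty$ and to $e^{x-y}$ as $\eta\to\infty$. Positivity at either endpoint therefore gives $F_\eta(x,y)>0$ for some $\eta$, and $K=K_{NB}$.

**Part (c).** Replacing $(\pi,\beta)$ by $(\rho,-\beta)$ changes $\delta$ to $-\delta$. Lemma 2 therefore bounds both terms of $K_{NB}$ by the same quantity, and $|\beta-\delta|\le|\beta|$ gives the stated inequality. As $\beta\to-\infty$, this bound is $O(e^{|\beta|})$.

For the lower bound take $x=-\frac12\log(1-\pi)$. As $\beta\to-\infty$, we have $\rho\asymp e^\beta$ and $T_0(x)\to c_1:=x(1-\sqrt{1-\pi})>0$. Also $T_1(y)\ge\rho y$ for $y<0$. The choice $y=-c_1/(2\rho)$ therefore eventually has $P_{\pi,\beta}(x,y)>0$, so $K_P\ge c_1/(2\rho)$. $\square$

**The example.** For $\pi=1/2$ and $e^\beta=1/99$, we have $\rho=0.01$. Then $T_0(\log1.4)=0.29\log1.4>0.097$ and $T_1(-9)>-0.09$. Hence $K_{NB}\ge K_P>9+\log1.4>2\log99$.

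### A.8 Classification of GLMs

**Affine means.** If $\mu(l)=A+Bl$, regularity requires $ak'-(k\mu)'<0$ for every real $a$. Thus $k$ is constant and the GLM is least squares. Here $\delta=\pi\beta$. With $b=y-x$,
$$
F_\eta(x,y)=kB\{\pi(1-\pi)\beta b-(1-\pi)x^2-\pi y^2\}\le kB\,\pi(1-\pi)\,b(\beta-b).
$$
Hence $K=|\beta|$, and Proposition 2(a) gives attenuation in every noisy design.

**Part (a).** If $\mu(l)=A+Be^{\kappa l}$, the substitutions $m\mapsto(m-A)/B$ and $l\mapsto\kappa l$ give a regular log-link GLM. Its range is bounded by Proposition 4.

Conversely, suppose all ranges are bounded. By Proposition 2(b), equation (2) holds with $\delta$ depending only on $\beta$. This function of $\beta$ is $C^2$ and vanishes at $0$. Differentiating (2) twice at $\beta=0$ gives $\delta'(0)=\pi$ and
$$\pi(1-\pi)\mu''(\eta)=\delta''(0)\mu'(\eta).$$
So $\mu''/\mu'$ is constant, and $\mu$ has one of the stated forms.

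**Part (b).** By (a), it remains to exclude the log link. The function $x\mapsto F_\eta(x,x+\beta)$ vanishes at $x=-\delta$, where its derivative is
$$(1-\pi)\,\delta\,I(\eta)-\pi(\beta-\delta)\,I(\eta+\beta).$$
If this is nonzero for some $\eta$, then $F_\eta(x,x+\beta)>0$ for some $x$. Openness then gives $K>|\beta|$, so some count design violates attenuation.

Universal attenuation would therefore require
$$
\frac{I(\eta+\beta)}{I(\eta)}=r(\beta):=\frac{(1-\pi)\Lambda(\beta)}{\pi\{\beta-\Lambda(\beta)\}}\qquad\text{for all }\eta\text{ and all }\beta\neq0 .
$$
This implies $r(2\beta)=r(\beta)^2$. That is impossible, since $r(\beta)/\beta$ has a finite positive limit as $\beta\to\infty$.

**Part (c).** If $\mu$ is bounded, then $\mu'$ is integrable and its Fourier transform is nonzero near the origin. Suppose $\delta$ is constant. Differentiating (2) in $\eta$ and taking Fourier transforms gives $e^{i\delta\xi}=1-\pi+\pi e^{i\beta\xi}$ for small $\xi$. The right side has modulus below one for small $\xi\ne0$, a contradiction. So Proposition 2(b) applies. $\square$

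### A.9 Strict attenuation for Poisson regression

By Proposition 2(a) and (6), it suffices to show that $\beta\sigma(\beta)<0$. Write the fit $\alpha_\beta$ as $\bar\eta+x+\beta\hat p$, with $x$ affine in $z$, so that $\mathbb E[xS]=0$. Put $\lambda=\delta/\rho$, which has the sign of $\beta$. Then
$$\lambda\sigma(\beta)=\mathbb E[(x+\lambda\hat p)S]=\mathbb E[e^{\bar\eta}V],$$
where
$$
V=x\{1-(1-q)e^x-qe^{x+\beta}\}+\lambda\{q+(\rho-\pi)(\omega-\zeta)-qe^{x+\beta}\}.
$$
Since $\lambda(\rho-\pi)>0$, $V$ strictly increases in $\omega-\zeta$ when $x$ and $q$ are fixed. Its maximum occurs at $\zeta=0$ if $q\le\pi$, and at $\omega=1$ if $q>\pi$. We show that $V\le0$ at these points. It then follows that $V\le0$ always and that $V<0$ when $(\zeta,\omega)\in(0,1)^2$, which proves the proposition.

Put $\xi=x+\delta$, $v=\beta-\delta=\log(\rho/\pi)$, and $v'=\lambda-\delta=\delta(1-\rho)/\rho$. The function $V$ is affine in $(\zeta,\omega)$. Evaluating it at $(0,0)$, $(0,1)$, and $(1,1)$ gives
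$$
V=(1-\omega)\,x(1-e^x)+(\omega-\zeta)\,\xi(1-e^\xi)+\zeta W,\qquad W=(\xi+v')(1-e^{\xi+v}).
$$
This is nonpositive if $\zeta=0$. If $\omega=1$, then $\zeta/(1-\zeta)=(q-\pi)/(1-q)$, and we need
$$
\frac{q-\pi}{1-q}\,W\le\xi(e^\xi-1). \tag{12}
$$
We have $v'<v$ because $\rho\beta-\delta=D(\beta)>0$. So $W\le0$ unless $-v<\xi<-v'$, which we now assume.

*Case 1: $\beta<0$.* Here $\xi>|v|>0$, so $W\le|v'|e^v(e^\xi-1)$. Also $|\delta|=\log\frac{1-\rho}{1-\pi}\le\frac{\pi-\rho}{1-\pi}$. Hence
$$
|v'|e^v=\frac{|\delta|(1-\rho)}{\pi}\le\frac{1-\rho/\pi}{1-\pi}\le\frac{|v|}{1-\pi}\le\frac{\xi}{1-\pi}.
$$
The assumption $q\le1/2$ gives $(q-\pi)/(1-q)\le1-\pi$, and (12) follows.

*Case 2: $\beta>0$.* Here $\tau=-\xi$ satisfies $0<v'<\tau<v$, and
$$
W=(\tau-v')(e^{v-\tau}-1)\le\frac{\tau^2}{4v'}\,e^{-\tau}(e^v-1)\le\frac{e^v-1}{4v'}\,\tau(1-e^{-\tau}).
$$
Also $\delta=\log\frac{1-\pi}{1-\rho}\ge\frac{\rho-\pi}{1-\pi}$, which gives $v'\ge(e^v-1)e^{-\beta}$. Hence $W\le\frac14e^\beta\,\xi(e^\xi-1)$. The assumption gives $q/(1-q)\le4e^{-\beta}$, and (12) follows. $\square$

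### A.10 Overestimation with almost no false positives

For NB regression, $I(l)=se^l/(s+e^l)$. The ratio
$$r(\eta)=\frac{(1-\pi)I(\eta)}{\pi I(\eta+\beta)}$$
is nonconstant in $\eta$. Choose $\eta_1,\eta_2$ with $\delta\{r(\eta_1)-r(\eta_2)\}>0$. In Lemma 1, take $x_1=-\delta+\xi$ and $x_2=-\delta-\xi$ with $\xi>0$, and
$$M_j=\big|\pi S(\mu(\eta_j+\beta),\bar\eta_j+x_j+b)\big|^{-1}.$$

At $b=\beta$, the two scores in this formula have opposite signs, so $\Sigma_1=0$. Since $S(\mu(l),l+\xi)=-I(l)\xi+o(\xi)$, letting $\xi\downarrow0$ gives
$$\Sigma_0\to r(\eta_2)-r(\eta_1)\ne0,\qquad\Phi\to\delta\{r(\eta_1)-r(\eta_2)\}>0.$$

Fix a small $\xi$ and move $b$ slightly so that $|b|>|\beta|$, recomputing the $M_j$. The conditions $\Sigma_1=0$, $\Sigma_0\ne0$, and $\Phi>0$ persist. Lemma 1 gives an idealized design with limit $b$ and no on stratum. In its approximating count designs, $\zeta\to0$ in every stratum. This proves Proposition 6. $\square$

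### A.11 Strict attenuation for a general log-link GLM

At the fit $\alpha_\beta$ we have $\beta\sigma(\beta)=\mathbb EJ$, where $J$ is given by (8) with $y=x+\beta$. As before, it suffices to show that this is negative. We bound $J$ uniformly in $x$.

For $x\ge\max(0,-\beta)$, each product defining $U_\eta(x)$, $U_\eta(y)$, and $F_\eta(x,y)$ has a nonnegative increasing factor and a nonpositive decreasing factor. So $J$ is nonincreasing there. Similarly, $J$ is nondecreasing for $x\le\min(0,-\beta)$. We may therefore assume that $x$ lies between $0$ and $-\beta$.

Put $t=|\beta|$, $\xi=x+\delta$, $\tilde k(r)=k(\bar\eta+r)/k(\bar\eta)$, and $c_2=e^{-\bar\pi t}/(1+t)$. By (5), for $|r|\le t$,
$$
U_\eta(r)/I(\bar\eta)=r(1-e^r)\tilde k(r)\le-|r|(1-e^{-|r|})\le-c_2r^2. \tag{13}
$$

Let $M=(1-\rho)\tilde k(x)+\rho\tilde k(y)$ and $\rho'=\rho\tilde k(y)/M$. Equation (9) becomes
$$
F_\eta(x,y)/I(\bar\eta)=-A\,(|x|-|\delta|)(|x|-\rho't),\qquad A=M\,\frac{e^\xi-1}{\xi},
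$$
with $A=M$ at $\xi=0$. Both $|\delta|/t$ and $\rho'$ lie between $\pi$ and $\rho$: the first by the mean value theorem for $\Lambda$, and the second by (5).

Since $xy\le0$, (5) also places $M$ between $1-\rho+\rho e^{-\beta}=e^{-\delta}$ and $e^{-x}=e^{\delta-\xi}$. Thus $A$ lies between $e^{-\delta}/\varphi(-\xi)$ and $e^\delta/\varphi(\xi)$. As $|\xi|\le t$, this gives $c_2\le A\le e^{|\delta|+|\xi|}$.

The quantity $F_\eta(x,y)$ is positive only when $|x|$ lies between $|\delta|$ and $\rho't$. In that case $|x|\le\bar\pi t$ and $|\xi|\le\bar\pi t$. Therefore, in all cases,
$$
F_\eta(x,y)/I(\bar\eta)\le\tfrac14e^{2\bar\pi t}t^2(\rho-\pi)^2-c_2(|x|-\bar\pi t)_+^2. \tag{14}
$$

Insert (13) and (14) into (8), using $|y|=t-|x|$ and $0\le\omega-\zeta\le1$:
$$
\begin{aligned}
J/I(\bar\eta)&\le\tfrac14e^{2\bar\pi t}t^2(\rho-\pi)^2-c_2\big\{(1-\zeta)(|x|-\bar\pi t)_+^2+\zeta(t-|x|)^2\big\}\\
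&\le\tfrac14e^{2\bar\pi t}t^2(\rho-\pi)^2-c_2\,\zeta(1-\zeta)(1-\bar\pi)^2t^2 .
\end{aligned}
$$
The second line uses $(1-\zeta)a_1^2+\zeta a_2^2\ge\zeta(1-\zeta)(a_1+a_2)^2$. Multiplying by $I(\bar\eta)$ and taking expectations gives $\mathbb EJ<0$ under the hypothesis of Proposition 7. $\square$
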